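# SHARP AVERAGE-CASE ERROR OF THE UPPER CONTAMINATION BOUND IN THE MEAN–CVAR MODEL WITH MIXED–INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

Branda (2010) differentiated the local optimal value of the mean-CVaR model with mixed-integer recourse with respect to a contamination weight $t$. The resulting upper bound has error $o(t)$. We determine how far this can be improved when the first-stage costs, the confidence level and a translation of the feasible set are drawn uniformly from a box. Besides the usual recourse and moment assumptions, let the density of the right-hand side have modulus of continuity $\omega$, in a sense summed over the integer lattice. Then, for every contamination with finite first moment, the error exceeds $\tau\omega(\tau)$ with probability $O(t/\tau)$. For every discontinuous recourse function and every $\omega$ we construct models which attain this estimate. Hence Branda's assumptions imply no rate, even for almost all parameters. The mean error is $O(t^2)$ for continuous recourse functions. For each discontinuous one, a suitable $C^\infty$ density and a single stress scenario give mean error of exact order $t^{3/2}$.

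*Keywords:* mean-CVaR model, mixed-integer recourse, contamination bounds, lower bounds, generic sensitivity

*Classification:* 90C15, 90C11, 90C31

## 1. INTRODUCTION

The distribution used in a stochastic program is seldom known exactly, so the optimal value has to be tested against alternatives. The contamination technique mixes the nominal distribution with a stress distribution of weight $t$. The optimal value is concave in $t$, and its tangent at $t=0$ is an upper bound which requires only the nominal solutions, cf. [8] and, for risk constraints, [9]. The usefulness of this bound depends on how fast the optimal value leaves the tangent.

For continuous recourse, second-order sensitivity results are available under growth conditions, see [3, 6]. Integer variables make the recourse function discontinuous. For this case, qualitative stability is treated in [5, 16, 17], first-order limit theorems in [10] and contamination of the risk-neutral model in [7]. Branda [4] obtained the derivatives of the local mean-CVaR value with respect to the contamination weight and the risk-aversion parameter, allowing a random technology matrix. His results show that both tangents are accurate to first order. We know of no earlier rate for their errors under mixed-integer recourse.

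For an individual model there is no rate, because the stress distribution can place jumps arbitrarily close to the optimal solution. We therefore ask what holds for most models. As in the genericity theory of [18], we vary the costs and the constraints, the latter by a translation, and we also vary the confidence level. The answer depends on the modulus of continuity $\omega$ of the nominal density, specified in (A4) below. The error exceeds $\tau\omega(\tau)$ on a fraction $O(t/\tau)$ of the parameters. This holds in every dimension, for every compact feasible set and for a square-integrable random technology matrix.

Our main result shows that every discontinuous recourse function admits models which attain this estimate. For $\beta$-Hölder densities, the best possible order of the error is thus $t^{1+\beta}$ in probability and $t^{2-1/(1+\beta)}$ in the mean. For merely continuous densities, $o(t)$ cannot be improved. Smoothness beyond Lipschitz continuity does not raise the mean exponent above $3/2$. In contrast, under the same assumption (A4) the tangent in the risk-aversion parameter has quadratic mean error.

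Several ideas come from elsewhere. Separating near-optimal solutions by random costs goes back to the isolation lemmas of [1, 12]. Playing the periodicity of the recourse function against the variation of the density is familiar from convex approximations, cf. [15]. Our quadratic estimate for Lipschitz perturbations is an averaged form of a standard growth argument [3], and a related quadratic law for linear programs with random costs appears in [19].

Section 2 describes the model and the jumps of the recourse function, and estimates the probability that near-optimal solutions lie on both sides of a hyperplane. Section 3 derives the upper estimates and then constructs the models which attain them.

## 2. MEAN–CVAR MODEL

### 2.1. The model and its parameters

The loss of a decision $x\in\mathbb R^n$ is $c^Tx+\Phi(h-Tx)$, where $(h,T)$ is random and
$$\Phi(z)=\min\{q^Ty+q'^Ty':\ Wy+W'y'=z,\ y\in\mathbb Z_+^m,\ y'\in\mathbb R_+^{m'}\},\quad z\in\mathbb R^s .$$
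We consider a nominal distribution $\mu$ and a contaminating distribution $\nu$ of $(h,T)$. Throughout, $W$ and $W'$ are rational and we assume:

(A1) complete recourse: $W(\mathbb Z^m_+)+W'(\mathbb R^{m'}_+)=\mathbb R^s$;

(A2) dual feasibility: $W^Tz\le q$ and $W'^Tz\le q'$ for some $z$;

(A3) $\|h\|+\|T\|$ is integrable under $\mu$ and $\nu$.

Then $\Phi$ is finite and lower semicontinuous, and for some $L$
$$|\Phi(z)-\Phi(z')|\le L(\|z-z'\|+1),\tag{1}$$
cf. [2, 16].

Let $\alpha\in(0,1)$ and $\sigma=1/(1-\alpha)$. The CVaR of a loss $Z$ is the minimum over $\eta$ of the expectation of $\eta+\sigma[Z-\eta]^+$, and the minimizers are the $\alpha$-quantiles of $Z$ [13, Theorem 10]. After shifting $\eta$ by $c^Tx$, the objective of [4] with risk aversion $\rho\in[0,1]$ becomes
$$f(\eta,x;\mu)=c^Tx+\int\psi_\eta(\Phi(h-Tx))\,d\mu,\qquad \psi_\eta(r)=(1-\rho)r+\rho\eta+\rho\sigma[r-\eta]^+ .\tag{2}$$
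In [4] it is minimized over $x\in K=X\cap\operatorname{cl}V$, with $X$ closed and $V$ bounded and open. Here $K$ may be any nonempty compact set.

We replace $K$ by $K+v$ and let $\theta=(c,\alpha,v)$ range over a compact box $\Theta\subset\mathbb R^n\times(0,1)\times\mathbb R^n$ with nonempty interior. The symbols $\mathsf P$ and $\mathsf E$ refer to the uniform distribution of $\theta$. The parameter $\rho$ is arbitrary and fixed.

By (1), (A3) and Markov's inequality, one compact interval $I$ contains the $\alpha$-quantiles of $\Phi(h-Tx)$ for all $\theta\in\Theta$, all $x\in K+v$ and all mixtures of $\mu$ and $\nu$. We may thus restrict $u=(\eta,x)$ to $U_\theta=I\times(K+v)$. We put
$$D(u)=f(u;\mu)-\min_{U_\theta}f(\cdot\,;\mu),\qquad |u-u'|_\rho=\|x-x'\|+\rho|\eta-\eta'| .$$
Constants $C,C_1,\dots$ do not depend on $\theta$, $\rho$ or the variables $r,t,\tau$ below. They depend on $\nu$ only through a bound on its first moment.

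### 2.2. Mixed–integer value function

**Proposition 2.1.** There are finitely many nonzero vectors $a_j\in\mathbb Z^s$ such that, after enlarging $L$,
$$|\Phi(z)-\Phi(z')|\le L\|z-z'\|+L\sum_j\big|\lfloor a_j^Tz\rfloor-\lfloor a_j^Tz'\rfloor\big| .\tag{3}$$
Moreover, either $\Phi$ is Lipschitz continuous, or there is a point $z_0$, lying on exactly one of the hyperplanes $\{a_j^Tz=k\}$, $k\in\mathbb Z$, at which the limits of $\Phi$ from the two sides differ. Coinciding hyperplanes are counted once.

*Proof.* Write the rational cone $W'(\mathbb R_+^{m'})$ as $\{z:a_j^Tz\ge0\ \forall j\}$, with $a_j\neq0$ scaled so that $a_j$ and $W^Ta_j$ are integral. On this cone, $\Phi_0(z)=\min\{q'^Ty':W'y'=z,\ y'\ge0\}$ is finite and polyhedral convex, hence Lipschitz. We have
$$\Phi(z)=\min\{q^Ty+\Phi_0(z-Wy):\ y\in\mathbb Z^m_+,\ a_j^TWy\le\lfloor a_j^Tz\rfloor\ \forall j\}.$$
This gives (3) when all the floors agree. Otherwise (3) follows from (1).

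The hyperplanes form a locally finite family, and by (3) both one-sided limits exist at each point lying on exactly one of them. Suppose that they always agree. Then $|\Phi(z)-\Phi(z')|\le L\|z-z'\|$ whenever $z,z'$ lie off the hyperplanes and the segment $[z,z']$ avoids their pairwise intersections. Such pairs are dense, so the inequality holds for all $z,z'$ off the hyperplanes.

By (A1), countably many translates of the cone cover $\mathbb R^s$, so it has an interior point $d$. For any $z$ and small $r>0$, the point $z+rd$ lies off the hyperplanes and has the same floors as $z$. Thus $\Phi(z+rd)\to\Phi(z)$, and the Lipschitz inequality holds everywhere. □

### 2.3. Near-optimal solutions

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(r)\ge r$ on $[0,1]$ and $\omega(kr)\le k\omega(r)$ for $k\ge1$. We write
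$$\Omega(r)=r\,\omega(r).$$
The following assumption concerns $\mu$ only.

(A4) $\int\|T\|^2d\mu<\infty$, and $h$ has a conditional density $p_T$ given $T$ such that, for a constant $M$,
$$\sum_{k\in\mathbb Z^s}|p_T(h+k+z)-p_T(h+k)|\le M\omega(\|z\|)\quad\text{for all }h,z,T.$$

For densities supported in a fixed bounded set, this inequality says that their modulus of continuity is $O(\omega)$, uniformly in $T$. Normal densities with a fixed nonsingular covariance satisfy it with $\omega(r)=r$.

**Proposition 2.2.** Let (A4) hold, let $\psi$ be 1-Lipschitz and let $g(x)=\int\psi(\Phi(h-Tx))\,d\mu$. Then, uniformly in $\psi$ and $x,d\in\mathbb R^n$,
$$|g(x+d)-g(x)|\le C\|d\|,\qquad |g(x+d)+g(x-d)-2g(x)|\le C\,\Omega(\|d\|).$$

*Proof.* Fix $T$ and let $b(h)=\psi(\Phi(h-Tx-Td))-\psi(\Phi(h-Tx))$. The bound for $|b|$ given by (3) is $\mathbb Z^s$-periodic in $h$. If $h$ is uniform on $[0,1)^s$, then $a_j^Th$ is uniform modulo 1. The integral of this bound over the unit cube is therefore
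$$L\|Td\|+L\sum_j|a_j^TTd|\le C\|Td\|.$$
Given $T$, the two differences in the statement are
$$\int b(h)p_T(h)\,dh\quad\text{and}\quad\int b(h)\,[p_T(h)-p_T(h-Td)]\,dh .$$
The function $\sum_kp_T(\cdot+k)$ has mean one on the unit cube, so by (A4) it is at most $1+M\omega(\sqrt s)$. Splitting $\mathbb R^s$ into unit cubes, we bound the two integrals by $C\|Td\|$ and $C\|Td\|\,\omega(\|Td\|)$. Now use $\omega(\|Td\|)\le(1+\|T\|)\omega(\|d\|)$ and integrate over $T$. □

We need two standard facts. First, for an $\ell$-Lipschitz function $g$ on $\mathbb R$, cancellation of the overlapping integrals gives
$$\Big|\int_{w_1}^{w_2}[g(w+r)+g(w-r)-2g(w)]\,dw\Big|\le2\ell r^2.\tag{4}$$
The second is Alexandrov's theorem. At almost every point, a finite concave function has a second-order expansion, and its gradient is differentiable relative to its domain, with a symmetric negative semidefinite derivative [14, Theorems 13.2 and 13.51].

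**Proposition 2.3.** Let (A4) hold or let $\Phi$ be Lipschitz. There are numbers $\Delta_\theta(r)\ge0$ such that, for $0<r\le1$ and $u,u'\in U_\theta$,
$$r\,|u-u'|_\rho\le C_1\big(D(u)+D(u')+\Delta_\theta(r)\big).\tag{5}$$
They satisfy $\mathsf E\Delta_\theta(r)\le Cr^2$, and $\Delta_\theta(r)=O(r^2)$ for almost every $\theta$.

*Proof.* Put $\pi=(c,\sigma)$, $Q(x)=\int\Phi(h-Tx)\,d\mu$ and $\xi(u)=\big(x,\ \rho\int[\Phi(h-Tx)-\eta]^+d\mu\big)$. Then
$$f(u;\mu)=\pi^T\xi(u)+(1-\rho)Q(x)+\rho\eta .\tag{6}$$
For fixed $v$, the minimum $\phi(\pi)$ of (6) over $I\times(K+v)$ is concave and Lipschitz on $\mathbb R^{n+1}$. Define
$$\Delta_\theta(r)=\sum_{i=1}^{n+1}\big[2\phi(\pi)-\phi(\pi+re_i)-\phi(\pi-re_i)\big].$$
Each term is nonnegative, and $(\pi,v)$ has a bounded density on a box. The two estimates of $\Delta_\theta$ follow from (4) and Alexandrov's theorem.

Using $u$ as a feasible point for $\pi+re_i$ and $u'$ for $\pi-re_i$, and then exchanging them, we get
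$$r|\xi_i(u)-\xi_i(u')|\le D(u)+D(u')+\Delta_\theta(r).$$
Under either hypothesis $Q$ is Lipschitz, so (6) gives $\rho|\eta-\eta'|\le D(u)+D(u')+C\|\xi(u)-\xi(u')\|$. These inequalities imply (5). □

Let $S_\theta(\tau)=\{u\in U_\theta:D(u)\le\Omega(\tau)\}$. A pair $(a,b)\in\mathbb R^n\times\mathbb R$ with $\|a\|=1$ is said to *cut* $S_\theta(\tau)$ if $a^Tx\le b\le a^Tx'$ for some $u,u'\in S_\theta(\tau)$.

**Proposition 2.4.** Under (A4), uniformly in $(a,b)$ and $0<\tau\le1$,
$$\mathsf P\big((a,b)\text{ cuts }S_\theta(\tau)\big)\le C\omega(\tau).$$

*Proof.* Write $c=c^\perp+\gamma a$ and $v=v^\perp+wa$ with $c^\perp,v^\perp$ orthogonal to $a$. Let $B$ bound $\|c\|$ and $\|v\|$ on $\Theta$. By Fubini's theorem, it suffices to fix $\alpha,c^\perp,v^\perp$ and to bound the area of the event in the square $|\gamma|,|w|\le B$.

Let $f_0$ be the nominal objective with cost vector $c^\perp$, and set
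$$g(\gamma,w)=\min\{f_0(\eta,x)+\gamma(a^Tx-b):\ \eta\in I,\ x\in K+v^\perp+wa\},\qquad G(w)=\max_{|\gamma|\le B}g(\gamma,w).$$
By Proposition 2.2, $G$ is Lipschitz with a constant independent of $(a,b)$. Denote by $\gamma_-(w)$ and $\gamma_+(w)$ the least and the greatest $\gamma\in[-B,B]$ with $g(\gamma,w)\ge G(w)-\Omega(\tau)$. Both functions are semicontinuous.

Suppose that the event occurs at $(\gamma,w)$, with witnesses $u,u'$. Using $u$ for $\gamma'\ge\gamma$ and $u'$ for $\gamma'\le\gamma$, we find $g(\gamma',w)\le g(\gamma,w)+\Omega(\tau)$ for all $\gamma'$. Hence $\gamma_-(w)\le\gamma\le\gamma_+(w)$.

Next let $(\eta,x)$ attain $g(\frac{\gamma_1+\gamma_2}2,w)$. The points $(\eta,x\pm\tau a)$ are feasible for $w\pm\tau$, so Proposition 2.2 yields
$$g(\gamma_1,w+\tau)+g(\gamma_2,w-\tau)\le2g\big(\tfrac{\gamma_1+\gamma_2}2,w\big)+\tau(\gamma_1-\gamma_2)+C\Omega(\tau).$$
The choice $\gamma_1=\gamma_-(w+\tau)$, $\gamma_2=\gamma_+(w-\tau)$ gives
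$$\tau[\gamma_+(w-\tau)-\gamma_-(w+\tau)]\le(C+2)\Omega(\tau)+2G(w)-G(w+\tau)-G(w-\tau).$$
Integrate over $w\in[-B,B]$, apply (4) and divide by $\tau$. Removing the shifts in the arguments of $\gamma_\pm$ changes the integral by at most $4B\tau$. Therefore
$$\int_{-B}^B(\gamma_+-\gamma_-)\,dw\le C(\omega(\tau)+\tau)\le2C\omega(\tau).\qquad\square$$

## 3. ACCURACY OF THE CONTAMINATION BOUND

### 3.1. Contamination techniques

For $t\in[0,1]$, let $\varphi_\theta(t)$ be the minimum of $f(\cdot\,;(1-t)\mu+t\nu)$ over $U_\theta$. Put $H=f(\cdot\,;\nu)-f(\cdot\,;\mu)$, which is bounded on $U_\theta$ uniformly in $\theta$. By lower semicontinuity, $H$ attains its minimum over the nominal solutions at some $u^*=(\eta^*,x^*)$.

Branda [4, Theorem 3.1] proved that $\varphi_\theta'(0+)=H(u^*)$. He assumes that $\mu$ and $\nu$ have moments of an order greater than one, that for each $x\in X$ the function $\Phi$ is continuous at $h-Tx$ $\mu$-almost surely, and that the nominal decisions lie inside the open localizing set.

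The error of the upper contamination bound is
$$R_\theta(t)=\varphi_\theta(0)+tH(u^*)-\varphi_\theta(t)=\max_{u\in U_\theta}\big\{t[H(u^*)-H(u)]-D(u)\big\}.\tag{7}$$
We use this definition whether or not those assumptions hold. The function $R_\theta$ is convex and nonnegative and vanishes at $0$, so it is nondecreasing. Also $R_\theta(t)\le Ct$. In all cases below $f(\cdot\,;\mu)$ is continuous. Then $\varphi_\theta(t)$ and $H(u^*)$ are lower semicontinuous in $\theta$, so $R_\theta(t)$ is measurable.

### 3.2. Upper estimates

Suppose that $H(u^*)-H(u)\le\ell|u-u^*|_\rho$ on $U_\theta$. Inserting (5) with $u'=u^*$ and $r=C_1\ell t$ into (7), we obtain
$$R_\theta(t)\le\Delta_\theta(C_1\ell t)\quad\text{whenever }0<C_1\ell t\le1.\tag{8}$$

**Proposition 3.1.**

(i) If $\Phi$ is continuous, then $\mathsf ER_\theta(t)\le Ct^2$.

(ii) Under (A4), the upper bound for the nominal value as a function of $\rho$, given by the tangent at $\rho=0$ of [4, Theorem 3.2], has mean error at most $C\rho^2$.

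*Proof.* In case (i), $\Phi$ is Lipschitz by Proposition 2.1. Hence $H$ is Lipschitz with respect to $|\cdot|_\rho$, uniformly in $\theta$. Apply (8) for small $t$ and $R_\theta(t)\le Ct$ otherwise.

The error in (ii) has the form (7) for the risk-neutral nominal problem, with $\rho$ in place of $t$ and $\mathrm{CVaR}_\alpha(\Phi(h-Tx))-Q(x)$ in place of $H$. By Proposition 2.2, this function is a minimum of uniformly Lipschitz functions of $x$, so the same argument applies. □

**Theorem 3.2.** Let (A1)–(A4) hold and let $\rho\in[0,1]$. Then:

(i) $\mathsf P\big(R_\theta(t)>\Omega(\tau)\big)\le Ct/\tau$ for all $t\in(0,1]$ and $\tau>0$;

(ii) $\mathsf ER_\theta(t)\le Ct^2/\Omega^{-1}(t)$ for all $t\in(0,1]$;

(iii) for almost every $\theta$ we have $R_\theta(t)=O(\Omega(t\log^2t))$ as $t\to0$, and $R_\theta(t)=O(t^2)$ if $\omega(r)=r$.

*Proof.* Fix a ball containing all the sets $K+v$. For given $(h,T)$, consider the pairs $(j,k)$ for which $T^Ta_j\ne0$ and the hyperplane $\{x:a_j^T(h-Tx)=k\}$, $k\in\mathbb Z$, meets this ball. There are at most $C(1+\|T\|)$ of them. Write each hyperplane as $\{a^Tx=b\}$ with $\|a\|=1$, put a unit mass at $(a,b)$, and integrate the sum of these masses with respect to $\nu$. We get a measure $\mathcal N$ with bounded support and total mass at most $C$. By (3) and Proposition 2.2,
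$$|H(u)-H(u')|\le C|u-u'|_\rho+C\,\mathcal N\{(a,b):(a^Tx-b)(a^Tx'-b)\le0\}.\tag{9}$$
For $\tau\le1$, (9) and (5) with $r=\tau$ bound the oscillation of $H$ on $S_\theta(\tau)$ by
$$Y_\theta(\tau)=C\big[\omega(\tau)+\Delta_\theta(\tau)/\tau+\mathcal N\{(a,b)\text{ cutting }S_\theta(\tau)\}\big].$$
For $\tau>1$, let $Y_\theta(\tau)$ be a constant $C_2\ge1$ bounding the oscillation of $H$ on all $U_\theta$. The cutting condition is closed in $(\theta,a,b)$. Fubini's theorem and Propositions 2.3 and 2.4 give
$$\mathsf EY_\theta(\tau)\le C\omega(\tau)\quad\text{for all }\tau>0.\tag{10}$$

(i) Let $R_\theta(t)>\Omega(\tau)$ and let $u$ attain the maximum in (7). Take the least integer $k\ge0$ with $u\in S_\theta(2^k\tau)$. Since $\Omega(2r)\le4\Omega(r)$,
$$tY_\theta(2^k\tau)>\Omega(\tau)+D(u)\ge\Omega(2^k\tau)/4 .$$
By (10) and Markov's inequality, this has probability at most $4Ct/(2^k\tau)$ for a given $k$. Sum over $k$.

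(ii) Let $\tau=\Omega^{-1}(t)$. Only points with $D(u)\le C_2t\le\Omega(C_2\tau)$ matter in (7). Hence $R_\theta(t)\le tY_\theta(C_2\tau)$, and the mean is at most $Ct\omega(\tau)=Ct^2/\tau$.

(iii) The first claim follows from (i) with $t=2^{-i}$ and $\tau=i^22^{-i}$, the Borel–Cantelli lemma and the monotonicity of $R_\theta$.

Now let $\omega(r)=r$. We first show that $x^*$ has an absolutely continuous law under $\mathsf P$. Fix $\alpha$. By Proposition 2.2,
$$\chi(c,v)=\min_{I\times(K+v)}f(\cdot\,;\mu)-c^Tv-C\|v\|^2$$
is a minimum of concave functions of $(c,v)$ when $C$ is large. Wherever $\chi$ is differentiable, $x^*=v+\nabla_c\chi$. By Alexandrov's theorem, this map has the derivative $(\chi_{cc},\ \mathrm{Id}+\chi_{cv})$ almost everywhere. If $a^T\chi_{cc}=0$, then semidefiniteness of the Hessian forces $a^T\chi_{cv}=0$. The derivative therefore has rank $n$. The map is Lipschitz on each of countably many measurable sets covering almost all points [11, 3.1.8]. By the coarea formula [11, 3.2.11], preimages of null sets are null, as claimed.

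Consider the convex function $g(x)=\int|a^Tx-b|\,d\mathcal N$. Every unit vector has a coordinate of size at least $n^{-1/2}$, and $|w+d|+|w-d|-2|w|=2[|d|-|w|]^+$ for real $w,d$. With $r'=2\sqrt n\,r$ we get
$$2r\,\mathcal N\{|a^Tx-b|\le r\}\le\sum_{i=1}^n[g(x+r'e_i)+g(x-r'e_i)-2g(x)].$$
The right side is $O(r^2)$ for Lebesgue-almost every $x$, hence at $x^*$ for almost every $\theta$. For such $\theta$, (9) gives $H(u^*)-H(u)\le\ell_\theta|u-u^*|_\rho$ with $\ell_\theta<\infty$. Now apply (8) and Proposition 2.3. □

**Remark 3.3.** Neither $c$ nor $v$ can be held fixed. Take $\rho=0$, $\Phi(z)=\lceil z\rceil^+$, $T=1$ and $h\in[0,1]$, with a smooth nominal density $p$. For $x\in[0,1]$ the objective is $cx+\mu(h>x)$. If $x^*$ is the unique solution and a right neighbourhood of it is feasible, then
$$R_\theta(t)\ge t\,\nu(x^*<h\le x^*+t^2)-Ct^2.$$
A suitable $\nu$ thus defeats any prescribed rate $o(t)$. For $K=[0,1]$ and $v=0$, we have $x^*=0$ for all $c>\max p$. If instead $p$ is strictly decreasing near an interval $K\subset(0,1)$ and $c=p(x^*)$ at an interior point, then $x^*$ is the solution for all small $v$.

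### 3.3. Lower estimates

The construction makes the optimal solution concentrate on a thin set as the cost varies, and places the jumps of the stress scenarios on the same set. We start with a standard Cantor-type measure. We write $\lambda(x,x')$ for the measure of an open interval.

**Proposition 3.4.** For every modulus $\omega$ there is an atomless probability measure $\lambda_\omega$ on $[0,1]$ such that, for all $x\in\mathbb R$, $0<r\le1$ and $\varepsilon>0$,
$$\lambda_\omega(x,x+r)\le6\omega(r),\qquad \lambda_\omega\{x':\lambda_\omega(x',x'+r)<\varepsilon\omega(r)\}\le2\varepsilon .\tag{11}$$
If $\omega(r)=r$, it can be chosen with a density in $C^\infty(\mathbb R)$.

*Proof.* Let $k_i=\lfloor-\log_2\omega(2^{-i})\rfloor$. Then $k_0=0$, $k_i-k_{i-1}\in\{0,1\}$ and $k_i\to\infty$. Let $\lambda_\omega$ be the law of $\sum_{i\ge1}(k_i-k_{i-1})b_i2^{-i}$, where the $b_i$ are independent fair bits. It is atomless and is carried by $2^{k_i}$ dyadic intervals of length $2^{-i}$, each of mass $2^{-k_i}<2\omega(2^{-i})$.

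Choose $i$ with $2^{-i}\le r<2^{1-i}$. An open interval of length $r$ meets at most three of these intervals, which gives the first inequality. Their number is at most $2/\omega(r)$. In each of them, the points $x'$ in (11) have mass less than $\varepsilon\omega(r)$ between themselves and the right endpoint. They therefore form a set of mass at most $\varepsilon\omega(r)$, and the second inequality follows.

For $\omega(r)=r$, take any smooth density supported in $[0,1]$ and bounded by 6, and cover $[0,1]$ by $\lceil1/r\rceil\le2/r$ intervals of length $r$. □

**Theorem 3.5.** Let $\Phi$ satisfy (A1), (A2) and be discontinuous. Let $\omega$ be a modulus and $0<\alpha_0<\alpha_1<1$. Take $n=1$, $X=\mathbb R$ and $V=(-\frac32,\frac32)$. There are a compactly supported $\mu$ with deterministic $T$ satisfying (A4), a box $\Theta$ with $\alpha$-range $[\alpha_0,\alpha_1]$, and $\kappa>0$ such that the following holds for every $\rho\in[0,1]$. All nominal optimal decisions lie in $(0,1)\subset V+v$, and:

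(i) There is one compactly supported $\nu$ with
$$\mathsf P\big(R_\theta(t)\ge\kappa\,t\,\omega(t)\big)\ge\tfrac12\quad\text{for all }0<t\le\tfrac14 .$$

(ii) Whenever $0<\Omega(\tau)\le t\le\tau\le\frac14$, there is a $\nu$ consisting of $\lfloor t/\Omega(\tau)\rfloor$ equally likely scenarios from a fixed compact set with
$$\mathsf P\big(R_\theta(t)\ge\kappa\,\Omega(\tau)\big)\ge\kappa\,t/\tau .$$
In particular, for $t=\Omega(\tau)$ one scenario gives $\mathsf ER_\theta(t)\ge\kappa^2t^2/\Omega^{-1}(t)$.

(iii) If $\omega(r)=r$, the nominal density can be taken $C^\infty$, and one scenario, independent of $t$, gives $\liminf_{t\to0}t^{-3/2}\,\mathsf ER_\theta(t)>0$.

*Proof.* *The model.* Take $z_0$ from Proposition 2.1. Denote the two limits by $\Phi^-$ and $\Phi^-+2J$ with $J>0$, and let $e$ be the unit normal pointing to the side of the larger one. Put
$$\Lambda=\frac1{1-\alpha_1},\quad \varepsilon=\frac1{72\Lambda},\quad p_0=\frac{\varepsilon}{40\Lambda},\quad \Theta=\Big[\frac{Jp_0}3,\frac{2Jp_0}3\Big]\times[\alpha_0,\alpha_1]\times\Big[-\frac14,\frac14\Big].$$
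Then $[-\frac54,\frac54]\subset K+v\subset(-2,2)$.

Choose a probability density $p$ which vanishes on $(-\infty,-3]$, is $C^\infty$ on $(-\infty,0)$ and satisfies
$$p(\zeta)=p_0\,\lambda_\omega(\zeta,\infty)\quad\text{for }\zeta\ge-2.$$
Its mass to the right of $-2$ is at most $3p_0<1-\alpha_1$, and its total variation $\operatorname{TV}(p)$ is finite. Fix $\delta>0$ so small that the ball of radius $6\delta$ about $z_0$ meets only one of the hyperplanes and
$$6L\delta\le J/2,\qquad \Lambda L\delta\max\{1,\operatorname{TV}(p)\}\le Jp_0/12 .$$
Let $\mu$ be given by
$$T=\delta e,\qquad h=z_0+\delta(\zeta e+w).$$
Here $\zeta$ has density $p$, and $w$ is independent of $\zeta$ with a $C^\infty$ density supported in the unit ball of $e^\perp$ (if $s=1$, then $w=0$). By (11), (A4) holds. The density of $h$ is $C^\infty$ if that of $\lambda_\omega$ is.

*The objective.* For $|x|<2$, the point $h-Tx=z_0+\delta((\zeta-x)e+w)$ lies within $6\delta$ of $z_0$. If $\zeta\ne x$, then $\Phi(h-Tx)$ differs by at most $J/2$ from the limit on the corresponding side. Since $\zeta<-2$ with probability greater than $\alpha_1$, all $\alpha$-quantiles are at most $\bar\eta=\Phi^-+J/2$. We may therefore consider only $\eta\le\bar\eta$. For $\rho=0$ the value of $\eta$ is immaterial.

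The function $\psi_\eta$ is nondecreasing and $\Lambda$-Lipschitz, with slope at least 1 on $[\bar\eta,\infty)$. Hence for each $w$ and $0<|r|\le5$,
$$\psi_\eta\big(\Phi(z_0+\delta(re+w))\big)=j_\eta(w)\mathbf 1_{\{r>0\}}+\ell_\eta(r,w),\tag{12}$$
where $J\le j_\eta(w)\le3\Lambda J$ and $\ell_\eta(\cdot,w)$ extends to a $\Lambda L\delta$-Lipschitz function on $\mathbb R$. Denote averages over $w$ by bars. Then
$$\partial_xf(\eta,x;\mu)=c-\bar j_\eta\,p(x)-\int\bar\ell_\eta'(r)\,p(r+x)\,dr .$$
By the choice of $\delta$, both the absolute value and the Lipschitz constant of the last term are at most $Jp_0/12$. The derivative is thus negative for $x\le0$ and positive for $x\ge1$, so all optimal decisions lie in $(0,1)$. Moreover, for $x'<x$,
$$\partial_xf(\eta,x;\mu)-\partial_xf(\eta,x';\mu)\le\frac{Jp_0}3\,\tilde\lambda(x',x),\qquad \tilde\lambda:=9\Lambda\lambda_\omega+\tfrac14\,\mathrm{Leb}.\tag{13}$$

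*The law of the solution.* Fix $\alpha$ and $v$. Let $g$ be a $C^1$ function with $g'(x)-g'(x')=\frac{Jp_0}3\tilde\lambda(x',x)$ for $x'<x$. By (13),
$$\Gamma(x)=\inf_{\eta\le\bar\eta}f(\eta,x;\mu)-cx-g(x)$$
is concave on $(-2,2)$, and it does not depend on $c$. At an optimal $x$, its one-sided derivatives satisfy $\Gamma'_-(x)\le-c-g'(x)\le\Gamma'_+(x)$. Concavity then gives $\Gamma'(x)=-c-g'(x)$.

Let $x$ and $x'$ be optimal for costs $c<c'$. Adding the two optimality inequalities shows that $x'\le x$. Hence the optimal decision is unique for all but countably many $c$. Since $\Gamma'(x)\le\Gamma'(x')$, we also have
$$0<c'-c\le g'(x)-g'(x').$$
Thus $c$ is a 1-Lipschitz function of $g'(x^*)$. For a Borel set $A\subset[0,1]$, the set $g'(A)$ has Lebesgue measure $\frac{Jp_0}3\tilde\lambda(A)$, and $c$ is uniform on an interval of length $Jp_0/3$. Therefore
$$\mathsf P(x^*\in A)\le\tilde\lambda(A).\tag{14}$$
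In particular, the law of $x^*$ is atomless. By (11) and (14), for $0<\tau\le1$,
$$\mathsf P\big(\lambda_\omega(x^*,x^*+\tau)\ge\varepsilon\omega(\tau)\big)\ge1-18\Lambda\varepsilon-\tfrac14=\tfrac12 .\tag{15}$$

*The contamination.* For a probability measure $\lambda$ on $[0,1]$, let $\nu$ be given by $T=\delta e$ and $h=z_0+\delta\zeta e$, where $\zeta$ has law $\lambda$. Fix $0<t\le\tau\le\frac14$ and consider the feasible point $u=(\eta^*,x^*+\tau)$. Almost surely, neither $x^*$ nor $x^*+\tau$ is an atom of $\lambda$. Then (12) gives
$$f(u^*;\nu)-f(u;\nu)\ge J\lambda(x^*,x^*+\tau)-Jp_0\tau .$$
Since $\partial_xf(u^*;\mu)=0$, (11) and (13) give $D(u)\le19\Lambda Jp_0\Omega(\tau)$. By (7),
$$R_\theta(t)\ge t[f(u^*;\nu)-f(u;\nu)]-(1-t)D(u).$$
Using $t\tau\le\Omega(\tau)$ and $20\Lambda p_0=\varepsilon/2$, we conclude that almost surely
$$R_\theta(t)\ge J\Big[t\,\lambda(x^*,x^*+\tau)-\frac\varepsilon2\,\Omega(\tau)\Big].\tag{16}$$
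We now prove the three claims with $\kappa=\varepsilon\min\{J/2,1/8\}$.

(i) Take $\lambda=\lambda_\omega$ and $\tau=t$, and combine (15) with (16).

(ii) Let $N=\lfloor t/\Omega(\tau)\rfloor$, so that $t/(2\tau)\le N\omega(\tau)\le1$. Draw $N$ points independently from $\lambda_\omega$. For $\theta$ in the event (15), at least one of them falls into $(x^*,x^*+\tau)$ with probability at least
$$1-(1-\varepsilon\omega(\tau))^N\ge N\varepsilon\omega(\tau)/2.$$
By Fubini's theorem, some choice of the points meets $(x^*,x^*+\tau)$ with $\mathsf P$-probability at least $N\varepsilon\omega(\tau)/4\ge\varepsilon t/(8\tau)$. Let $\lambda$ be uniform on these points. On that event $t\lambda(x^*,x^*+\tau)\ge t/N\ge\Omega(\tau)$, and (16) gives $R_\theta(t)\ge J\Omega(\tau)/2$.

(iii) Take $\lambda_\omega$ with a smooth density. By (14), the law of $x^*$ is absolutely continuous, so its distribution function has a positive derivative at some $b\in(0,1)$. Let $\lambda$ be the unit mass at $b$ and let $\tau=\sqrt t$. By (16),
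$$\mathsf ER_\theta(t)\ge\tfrac12Jt\ \mathsf P(b-\sqrt t<x^*<b)\quad\text{for }t\le\tfrac1{16},$$
and the claim follows. □

Since $\Omega(k\tau)\le k\Omega(\tau)$ for $k\le1$, part (ii) shows that the estimates (i) and (ii) of Theorem 3.2 are attained up to constants. Its range of $\tau$ is, up to constants, the whole nontrivial one, because probabilities are at most one and $R_\theta(t)\le Ct$. For non-Lipschitz $\omega$, we do not know whether the logarithm in Theorem 3.2 (iii) can be removed.

**Corollary 3.6.** Let $\Phi$ satisfy (A1) and (A2).

(i) The relation $\mathsf ER_\theta(t)=O(t^2)$ holds for all models with this recourse function and finite first moments if and only if $\Phi$ is continuous.

(ii) Let $\Phi$ be discontinuous and let $0<r(t)=o(t)$. There are a box $\Theta$ and compactly supported $\mu,\nu$, with a continuous nominal density of $h$, which satisfy the assumptions of [4, Theorem 3.1] for every $\theta\in\Theta$ and for which
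$$\mathsf P\Big(\limsup_{t\to0}R_\theta(t)/r(t)=\infty\Big)\ge\tfrac12\quad\text{for every }\rho\in[0,1].$$

*Proof.* Part (i) follows from Proposition 3.1 and Theorem 3.5 (iii).

For (ii), let $\omega$ be the least concave majorant on $(0,1]$ of $\max\{t,\min\{1,\sqrt{r(t)/t}\}\}$, with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. This is a modulus, and $r(t)=o(t\omega(t))$. Take the model of Theorem 3.5 (i). Its distributions have compact support, $h$ has a density under $\mu$, and the nominal decisions lie inside $V+v$, so the assumptions of [4] hold. The events $\{R_\theta(2^{-i})\ge\kappa\,\Omega(2^{-i})\}$, $i\ge2$, each have probability at least $1/2$. Hence, with probability at least $1/2$, infinitely many of them occur. □
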